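\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\ \middle|\ {#2}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\quant}{\mathsf{Q}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\dtv}{\mathsf{d}_{\mathsf{TV}}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\del}{\mathsf{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Law}{\operatorname{Law}}

\title{Conformal Prediction Beyond the Swap}
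\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonexchangeable conformal prediction accommodates order-dependent algorithms by swapping the test point with a random training point. Its loss of coverage is bounded by the total variation distances incurred by such swaps. This bound holds for every joint distribution, but it does not say for which distributions the method actually works. We prove a converse: if the method loses little coverage for every algorithm, then the data can be made exactly exchangeable by rearranging a small fraction of the points. The constants depend on neither the sample size nor the dimension. In particular, on a stationary time series, the method is asymptotically valid for all algorithms only if the series is exchangeable. We then show that this limitation is due to the swap. If the leave-one-out fits of the jackknife+ delete a point and close the gap, then neither symmetry nor randomization is needed. The resulting interval approximately keeps its guarantee wherever the swap method keeps its own. It also does so on time series that are far from exchangeable, including drifting Markov chains, with no stability assumption on the algorithm.
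\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a black box algorithm into a prediction set with guaranteed coverage \citep{vovk2005}. In its classical form, it asks that the data be exchangeable and that the algorithm ignore their order. Both requirements are unnatural when data arrive over time.

As an example, consider forecasting electricity demand. Consecutive observations are correlated, their distribution drifts, and a sensible algorithm gives more influence to recent points. For problems like this, \citet{barber2023} introduced \emph{nonexchangeable conformal prediction}, which we will call the \emph{swap method}. It exchanges the test point with a random training point, runs the algorithm, and takes a weighted quantile of the residuals.

Write $Z=(Z_1,\dots,Z_{n+1})$ for the training points followed by the test point, and $Z^k$ for this sequence with entries $k$ and $n+1$ exchanged. If $\tw_k$ are the normalized weights, then for every algorithm and every joint distribution, the coverage of the swap method falls short of the target $1-\alpha$ by at most
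\begin{equation}\label{eqn:eps}
\eps=\sum_{k=1}^n\tw_k\cdot\dtv(Z,Z^k).
\end{equation}
We call $\eps$ the \emph{swap coefficient}.

\subsection{Beyond the swap}

This result raises two questions, both discussed by its authors.
\begin{itemize}
\item \emph{How far from exchangeability does it reach?} \citet{barber2023} exhibit independent coin flips, with biases alternating slightly around $1/2$, for which $\eps$ is small although $Z$ is nearly singular to every exchangeable distribution. This suggests that the method might cover a large new class of distributions. Moreover, $\eps$ is only an upper bound, so the method could work even when $\eps$ is large.
\item \emph{Is the swap needed?} It makes the output random, and it puts an old observation in the most recent position. They note that this may be damaging for autoregressive models, and they leave that setting open.
\end{itemize}

\subsection{Our contributions}

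Let $\Gamma$ be the coverage gap of the swap method for a given distribution of $Z$, maximized over algorithms. Assuming only that the feature vectors are distinct, we determine $\Gamma$ for every distribution, up to a factor of $\alpha$ and a discretization error. It follows that the bound~\eqref{eqn:eps} is tight for each individual distribution, in the same sense, once two training points are discarded.

We then describe the distributions for which $\Gamma$ is small. To preview the result, take equal weights. We construct an \emph{exactly exchangeable} rearrangement $Z'$ of $Z$ such that
\begin{equation}\label{eqn:preview}
\EE{\textnormal{fraction of points moved}}\leq\min\left\{3\eps,\ \frac5\alpha\Big(\Gamma+\frac5{n+1}\Big)\right\}.
\end{equation}
For large $n$ the constant $3$ can be replaced by $2+o(1)$, which is optimal. Thus every distribution on which the swap method is reliable is a lightly contaminated exchangeable distribution. The coin flips above, which become fair after a small fraction of them is altered, are typical. On a stationary series that is not exchangeable, $\Gamma$ stays bounded away from zero however much data we collect. We also prove a version for infinite sequences, which is a stability theorem for de Finetti's representation.

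Our second contribution gets past this barrier. We run the weighted jackknife+ with an arbitrary order-dependent algorithm and no swap, taking care that the algorithm is not told which point was left out. Its miscoverage is at most
\[
\min\left\{\big(\sqrt{2\alpha}+\sqrt\eps\big)^2,\ 2\alpha+\Delta\right\}.
\]
Here $\Delta$ measures whether the data look like a sequence from which one point was removed \emph{at a hidden location}. The more conservative jackknife-minmax has miscoverage at most $\alpha+\Delta$.

Because the location is hidden, $\Delta$ behaves very differently from $\eps$. It is zero under exchangeability and small under slow drift. It also tends to zero for stationary Markov chains with positive transition densities, hidden Markov models built on them, and autoregressive processes, provided that the fits omit a short stretch of data before the test point. For a nonexchangeable process of this kind, the swap method loses a constant amount of coverage for some algorithm, while deletion loses a vanishing amount for all algorithms.

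\section{Background and related work}

\paragraph{Notation.}
Throughout, $N=n+1\geq3$, $\alpha\in(0,1/2]$, and $Z_i=(X_i,Y_i)\in\Xcal\times\R$, where $\Xcal$ is a standard Borel space. Fix weights $w_1,\dots,w_n\in[0,1]$, set $w_N=1$, and let $\tw_k=w_k/\sum_{j=1}^Nw_j$. The largest normalized weight is $\tw_N$, and its reciprocal acts as an effective sample size. The index $K$ equals $k$ with probability $\tw_k$, independently of everything else. We set $Z^N=Z$ and write $d_k=\dtv(Z,Z^k)$. The smallest $(1-\alpha)$-quantile of a distribution is denoted by $\quant_{1-\alpha}$.

An \emph{algorithm} $\alg$ is any measurable map from finite ordered sequences of data points to functions $\muh:\Xcal\to\R$. This includes algorithms that attach a fixed tag, such as a regression weight, to each position. Randomized algorithms are handled by conditioning on a seed shared by all fits.

\paragraph{The swap method.}
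Draw $K$. For each candidate $y$, form the sequence $(Z_1,\dots,Z_n,(X_N,y))$, exchange its entries $K$ and $N$, and run $\alg$. Let $R^y_i$ be the absolute residual of this fit at the $i$th point, in the original numbering. The prediction set is
\[
\Ch^{\rm swap}=\left\{y:R^y_N\leq\quant_{1-\alpha}\Big(\sum_{i=1}^N\tw_i\,\delta_{R^y_i}\Big)\right\}.
\]

\begin{theorem}[{\citealp[Theorem 2 and its proof]{barber2023}}]\label{thm:background}
For every algorithm there is a map $\Scal$ from sequences to subsets of $[N]$ such that $\sum_{k\in\Scal(z)}\tw_k\leq\alpha$ for all $z$, and $Y_N\notin\Ch^{\rm swap}$ implies $K\in\Scal(Z^K)$. Consequently, $\PP{Y_N\notin\Ch^{\rm swap}}\leq\alpha+\eps$.
\end{theorem}

They also give a sharper bound in terms of residual vectors, which depends on the algorithm. Our interest is in what can be promised for a black box.

\paragraph{The jackknife+.}
For exchangeable data and symmetric algorithms, the jackknife+ has miscoverage at most $2\alpha$, and the jackknife-minmax at most $\alpha$ \citep{barber2021}. Symmetry remains a standing assumption in recent treatments \citep{gasparin2026}. \citet{barber2023} remove it by a random swap, obtaining the bound $2\alpha+\eps$. Two other approaches allow nonsymmetric algorithms by training on less data. One can average conformal p-values over large folds \citep{vovk2020}, or compare each point with the test point through a model trained only on earlier points \citep{cheng2026}.

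\paragraph{Further related work.}
For dependent data, split conformal prediction is well understood \citep{oliveira2024,barberpananjady2025,zhai2026}. Guarantees that avoid splitting have relied on properties of the algorithm, such as accurate estimation \citep{chernozhukov2018}, or stability, as in the leave-a-window-out jackknife of \citet{jiang2026}. That last paper is the closest to our time series results. Online methods \citep{gibbs2021} control the long-run frequency of errors, whereas we study a fixed test point.

\citet{barbertibshirani2025} view the swap method as inference about $K$ given $Z^K$, and our converse starts from this viewpoint. Universality theorems \citep{vovk2005,tibshirani2026} fix exchangeability and characterize the valid methods. We instead fix the method and characterize the distributions.

Finite de Finetti theorems \citep{diaconis1980} assume exact exchangeability. Local exchangeability \citep{campbell2019} assumes total variation bounds that vanish as the indices being permuted approach one another. We assume only a bound for single swaps. Measuring distance by the fraction of coordinates that differ under a coupling, and building such couplings one step at a time, are classical ideas; see \citet{marton1996}.

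\section{Predictive inference by deletion}\label{sec:method}

Whenever we use the methods of this section, we require nondecreasing weights,
\begin{equation}\label{eqn:monotone}
w_1\leq\dots\leq w_n\leq1.
\end{equation}
This allows equal weights, sliding windows, and geometric weights $w_i=\rho^{N-i}$. For $i\in[n]$, define
\[
\muh_{-i}=\alg(Z_1,\dots,Z_{i-1},Z_{i+1},\dots,Z_n),\qquad R_i=|Y_i-\muh_{-i}(X_i)|.
\]
The algorithm receives a list of $n-1$ points in their true order, and nothing else. Any tags are attached to positions in this shortened list. In weighted least squares, for instance, points newer than $i$ keep their age and older points become one step younger.

For numbers $a_1,\dots,a_n$, abbreviate $q(a_i)=\quant_{1-\alpha}\big(\sum_{i=1}^n\tw_i\delta_{a_i}+\tw_N\delta_{+\infty}\big)$. The weighted jackknife+ and jackknife-minmax intervals are
\begin{align*}
\Ch^+&=\Big[-q\big(R_i-\muh_{-i}(X_N)\big),\ q\big(R_i+\muh_{-i}(X_N)\big)\Big],\\
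\Ch^{\rm mm}&=\Big[\min_i\muh_{-i}(X_N)-q(R_i),\ \max_i\muh_{-i}(X_N)+q(R_i)\Big].
\end{align*}
These formulas are the familiar ones \citep{barber2021,barber2023}. What is new is that we apply them to nonsymmetric algorithms without any randomization.

\section{Theory}

\subsection{A converse for the swap method}

Define the worst-case coverage gap
\[
\Gamma=\sup_\alg\ \PP{Y_N\notin\Ch^{\rm swap}}-\alpha,
\]
and compare each swapped sequence with the mixture of all of them:
\[
e_k=\dtv(Z^k,Z^K),\qquad\eta=\sum_{k=1}^N\tw_ke_k.
\]

\begin{theorem}[The gap of the swap method]\label{thm:converse}
Suppose that $X_1,\dots,X_N$ are distinct with probability 1. Then, for any weights,
\[
\alpha\eta-4\tw_N\leq\Gamma\leq\eta.
\]
Moreover, there are two training indices $a,b$ such that
\[
\sum_{k\in[n]\setminus\{a,b\}}\tw_k\cdot\dtv\big(Z_{-ab},(Z^k)_{-ab}\big)\leq4\eta,
\]
where the subscript $-ab$ removes entries $a$ and $b$.
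\end{theorem}

The removal of two points cannot be avoided. If $Z$ is a uniformly random \emph{even} permutation of $N$ fixed points and the weights are equal, then $\eta\leq2/N$. Yet $d_k=1$ for all $k\leq n$, and each swap remains perfectly detectable after any one other entry is removed.

\subsection{The structure of nearly swap-invariant data}

We say that a sequence is \emph{exchangeable on} $J\subseteq[N]$ if its joint distribution is unchanged by permutations of the entries in $J$. Write $\supp\pi$ for the set of indices moved by a permutation $\pi$.

\begin{theorem}[Rearrangement to exchangeability]\label{thm:rearrange}
Let $Z$ have any distribution. Let $J\subseteq[N]$ contain $N$, and put $\gamma=1+(\log|J|)/|J|$. There is a random permutation $\Pi$ of $J$, depending on $Z$, such that the rearranged sequence $Z'=\Pi Z$ is exchangeable on $J$ and
\[
\EE{|\supp\Pi|}\leq\min\Big\{2\gamma\sum_{k\in J}d_k,\ \ 3\gamma\sum_{k\in J}e_k+2\Big\}.
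\]
\end{theorem}

To match the weights, we choose $J$ at random. Independently of $Z$, draw $T\in[0,1)$ with density proportional to $t\mapsto|\{k:w_k>t\}|$, and let $J=\{k:w_k>T\}$. Then
\begin{equation}\label{eqn:layers}
\EE{\One{k\in J}/|J|}=\tw_k\quad\textnormal{for all }k\in[N].
\end{equation}
Equal weights give $J=[N]$, and nondecreasing weights give a window of the most recent points. Let $\kappa=\EE{|\supp\Pi|/|J|}$ be the expected fraction of $J$ that is moved. Since $\gamma\leq1.4$, Theorem~\ref{thm:rearrange} gives
\[
\kappa\leq\min\{3\eps,\ 5\eta+2\tw_N\}.
\]
When the features are distinct, combining this with Theorem~\ref{thm:converse} yields
\begin{equation}\label{eqn:inverse}
\Gamma\geq\frac{\alpha\kappa}5-5\tw_N.
\end{equation}
This is the general form of~\eqref{eqn:preview}. It has the following consequence for time series.

\begin{corollary}\label{cor:stationary}
Let $(V_t)$ be stationary but not exchangeable, and let $Z_i=V_i$ for $i\leq n$. Let the test point be arbitrary, subject to $X_1,\dots,X_N$ being distinct with probability 1. For any nondecreasing weights with $\tw_N\to0$,
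\[
\liminf_{n\to\infty}\Gamma>0.
\]
\end{corollary}

In particular, the loss persists if the test point lies far in the future, or is an independent draw from the marginal distribution.

\subsection{Lower bounds on coverage for deletion}

For a sequence $z$ of length $N$, let
\[
\del_kz=(z_1,\dots,z_{k-1},z_{k+1},\dots,z_N,z_k).
\]
This deletes entry $k$, closes the gap, and makes the deleted entry the test point. Define
\[
\Delta=\inf_W\ \dtv(Z,\del_KW),
\]
where the infimum is over all random sequences $W$ of length $N$ that are independent of $K$. Note that the average over $K$ is taken \emph{inside} the distance.

\begin{theorem}[Coverage without symmetry or randomization]\label{thm:deletion}
For any distribution of $Z$, any algorithm, and any weights satisfying~\eqref{eqn:monotone},
\begin{equation}\label{eqn:deletion1}
\PP{Y_N\notin\Ch^+}\leq2\alpha+\Delta,\qquad\PP{Y_N\notin\Ch^{\rm mm}}\leq\alpha+\Delta.
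\end{equation}
In addition,
\begin{equation}\label{eqn:deletion2}
\PP{Y_N\notin\Ch^+}\leq\Big(\sqrt{2\alpha}+\sqrt{\min\{\eps,2\eta\}}\Big)^2.
\end{equation}
\end{theorem}

For exchangeable data, the choice $W=Z$ gives $\Delta=0$. Hence the guarantees of \citet{barber2021} hold exactly for every order-dependent algorithm. More generally, combining~\eqref{eqn:deletion2} with Theorem~\ref{thm:converse} shows that whenever $\Gamma\to0$ and $\tw_N\to0$, the interval $\Ch^+$ has coverage at least $1-2\alpha-o(1)$ for all algorithms.

\subsection{Coverage for time series}

We now show that deletion also works where the swap method does not. Given a process $(V_t)$ and an integer $\tau\geq1$, we take
\[
Z=(V_1,\dots,V_n,V_{n+\tau}),
\]
so that the last $\tau-1$ points before the test point are omitted from the fits. They can still be used as features; see Section~\ref{sec:examples}.

Let $V=(V_t)_{t\in\mathbb{Z}}$ be stationary, with distribution $P$ and marginal distribution $\nu$. Define $V^\circ_t=V_t$ for $t<0$ and $V^\circ_t=V_{t+1}$ for $t\geq0$. We call $V$ \emph{deletion tolerant} if
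\[
\Law(V^\circ,V_0)\textnormal{ is absolutely continuous with respect to }P\otimes\nu.
\]
The name is borrowed from a similar property of point processes \citep{holroyd2013}. The condition places no bound on the strength of the dependence. It asks only that a deletion never be detectable with certainty. Also define
\[
\beta_\tau=\dtv\Big(\Law\big((V_t)_{t\leq0},V_\tau\big),\ \Law\big((V_t)_{t\leq0}\big)\otimes\nu\Big),
\]
which is at most the usual $\beta$-mixing coefficient.

\begin{theorem}[Stationary series]\label{thm:stationary}
If $V$ is stationary, ergodic and deletion tolerant, then for nondecreasing weights,
\[
\Delta\leq\beta_\tau+o(1)\quad\textnormal{as }\tw_N\to0,
\]
where the $o(1)$ term does not depend on $\tau$.
\end{theorem}

The next result is nonasymptotic, and allows dependence and drift together.

\begin{theorem}[Drifting Markov chains]\label{thm:markov}
Let $V_0$ be fixed, and let $V_1,V_2,\dots$ be a Markov chain with transition densities $p_t(v\mid u)$ with respect to a probability measure $\nu$. Suppose that, for some $c\in(0,1]$ and $\lambda\geq0$, and for all $t,u,v$,
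\[
c\leq p_t(v\mid u)\leq1/c,\qquad\dtv\big(p_t(\cdot\mid u),p_{t+1}(\cdot\mid u)\big)\leq\lambda.
\]
Then
\[
\Delta\leq(1-c)^\tau+\frac{2\|\tw\|_2}{c^2}+\frac{2\lambda}c\sum_{k=1}^N\tw_k\,(n+\tau-k).
\]
\end{theorem}

Since $\Delta$ does not involve the algorithm, the resulting coverage guarantees are uniform over all algorithms, however unstable.

\subsection{Remarks on the theorems}

\paragraph{Why is deletion more robust?}
The swap method shows the test point to the algorithm in the wrong context. If the data are dependent, the algorithm can find points that fit poorly with their neighbors and give them large residuals. Under deletion, the algorithm never sees the test point and is not told where the gap was. One gap among many possible locations leaves almost no trace.

\paragraph{The constant 2 in Theorem~\ref{thm:rearrange} is optimal.}
Let $Z_1=0$, and let $Z_2,\dots,Z_N$ be a uniformly random arrangement of $1,\dots,n$, so that $\sum_kd_k=1$. Let $Z'$ be any exchangeable sequence coupled with $Z$, not necessarily a rearrangement. If the two differ in at most one entry, then either $Z'_2,\dots,Z'_N$ is an arrangement of $1,\dots,n$, or $Z'_1=0$ and $Z'$ has at most two zeros. Given the multiset of values of $Z'$, each event has probability at most $2/N$. The expected number of differences is therefore at least $2-8/N$.

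\paragraph{The two requirements for deletion cannot be dropped.}
Let $(X_1,\dots,X_N)$ be a uniformly random permutation of $[N]$ and let $Y_i=0$, so the data are exchangeable. Given a list $s$ of $N-2$ features, name the two missing values $a,b$ so that $(s,a,b)$ is an even permutation, and output $\muh(x)=\One{x=b}$.

If $(X_1,\dots,X_N)$ is even, then $R_i=0$ and $\muh_{-i}(X_N)=1$ whenever $n-i$ is even. With the nonmonotone weights $w_i=\One{n-i\textnormal{ is even}}$, we then have $\Ch^+=\{1\}$ as soon as $\tw_N\leq\alpha$. The miscoverage is thus at least $1/2$. An algorithm that is told $i$ can correct for the parity of $n-i$, and causes the same failure with equal weights.

\paragraph{A shortcut in the simplest case.}
For exchangeable data and equal weights, one can also attach i.i.d.\ uniform time stamps to the points and let the algorithm sort by them. This makes the algorithm symmetric without changing the coverage probability. The device may well be folklore. It does not handle unequal weights or nonexchangeable data.

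\subsection{Examples}\label{sec:examples}

\paragraph{Bounded distribution drift.}
Suppose that the $Z_i$ are independent, with $\dtv(Z_i,Z_{i+1})\leq\lambda$. Comparing entries one at a time gives $\dtv(Z,\del_kZ)\leq2\lambda(N-k)$. For $w_i=\rho^{N-i}$ we obtain $\Delta\leq2\lambda/(1-\rho)$, which matches the bound of \citet{barber2023}. For the Markov chains of Theorem~\ref{thm:markov}, with $c$ fixed and $\rho^N\leq1/2$, the same weights give
\[
\Delta=O\Big(\frac\lambda{1-\rho}+\sqrt{1-\rho}+\lambda\tau+(1-c)^\tau\Big).
\]

\paragraph{Markov and hidden Markov models.}
Let $V$ be a stationary Markov chain of order $r$ with a strictly positive transition density. Under both $\Law(V^\circ,V_0)$ and $P\otimes\nu$, the entries with negative index have the same distribution. Given these, the extra point and the entries $0,\dots,r-1$ have a positive joint density, and later entries follow the same transition rule. Hence $V$ is deletion tolerant.

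The chain is also irreducible and aperiodic, so it is ergodic and $\beta_\tau\to0$ \citep[Chapter 13]{meyn2009}. All three properties are preserved when the entries are passed independently through a fixed noisy channel, which covers hidden Markov models.

A concrete case is the linear model with Gaussian noise and stationary Gaussian AR(1) covariates, studied by \citet{barber2023} for least squares. For any nonzero autocorrelation, Corollary~\ref{cor:stationary} gives $\liminf\Gamma>0$, while Theorem~\ref{thm:stationary} gives $\Delta\to0$ as $\tau\to\infty$ and $\tw_N\to0$.

\paragraph{Autoregressive algorithms.}
To forecast one step ahead from $L$ lags, cut the raw series into consecutive blocks of length $L+1$, with the target at the end of the last block. Treat each block as one data point, whose response is its last response and whose features are everything else. The algorithm may concatenate the blocks it receives and fit any model with memory $L$. Every residual is then computed in its true context, and the forecast uses the $L$ most recent observations. Blocks of a Markov chain with positive transition density again form such a chain, so Theorem~\ref{thm:stationary} applies. The cost is that each block supplies only one calibration residual.

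\subsection{Extensions and explorations}

\paragraph{Can the gap be assessed from the data?}
\citet{barber2023} ask whether a data set can reveal that the coverage gap may be large. Theorem~\ref{thm:rearrange} gives a positive answer from a single trajectory, with no assumptions.

\begin{corollary}\label{cor:detect}
Take equal weights. Let $g$ be a function of $N$ data points that changes by at most $1$ when one point is changed, and let $\bar g(z)$ be its average over all permutations of $z$. For any $\delta\in(0,1)$,
\[
\PP{|g(Z)-\bar g(Z)|>\sqrt{2N\log(2/\delta)}+N\kappa/\delta}\leq2\delta.
\]
\end{corollary}

Solving for $\kappa$ gives a lower confidence bound for $\kappa$, hence for $\eps$ and, by~\eqref{eqn:inverse}, for $\Gamma$. For example, $2g$ could count the consecutive pairs of responses that both exceed a fixed threshold. There is no comparable certificate that the gap is small. Any data set with distinct points is the sole outcome of a point mass, for which $\eta=1-\|\tw\|_2^2$.

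\paragraph{A stable de Finetti theorem.}
For infinite sequences, the approximating sequence can be taken conditionally i.i.d., and the error can be controlled at each coordinate.

\begin{theorem}\label{thm:definetti}
Let $Z=(Z_i)_{i\geq1}$ be any random sequence in a standard Borel space, and let $d_{ij}$ be the total variation distance incurred by swapping entries $i$ and $j$. On a possibly enlarged probability space, there are a random probability measure $Q$ and a sequence $(Z'_i)$, i.i.d.\ from $Q$ given $Q$, with the following property. If
\[
u_i=\EE{\dtv\big(\Law(Z_i\mid Q,(Z_j)_{j\neq i}),\ Q\big)},
\]
then for all $i\neq j$,
\[
\PP{Z_i\neq Z'_i}\leq u_i\leq\limsup_{k\to\infty}d_{ik},\qquad d_{ij}\leq2(u_i+u_j).
\]
\end{theorem}

When all $d_{ij}$ vanish, this is de Finetti's theorem. In general, swaps are uniformly hard to detect exactly when there is a latent $Q$ such that each point is nearly a fresh draw from $Q$, even given all the others.

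\section{Proofs}

We prove Theorems~\ref{thm:converse}--\ref{thm:stationary} and Corollary~\ref{cor:stationary} here, and the remaining results in Appendix~\ref{app}. Permutations act on sequences by rearranging their entries. Let $\sigma_k$ exchange $k$ and $N$, and write $d(\pi)=\dtv(Z,\pi Z)$. Total variation is unchanged when a permutation is applied to both arguments, so
\begin{equation}\label{eqn:subadditive}
d(\pi\pi')\leq d(\pi)+d(\pi'),\qquad d(\sigma_j\sigma_k)=\dtv(Z^j,Z^k)\leq e_j+e_k.
\end{equation}
For $S\subseteq[N]$, write $\tw(S)=\sum_{k\in S}\tw_k$.

\subsection{Proof of Theorem~\ref{thm:converse}}

For the upper bound, Theorem~\ref{thm:background} gives
\[
\PP{Y_N\notin\Ch^{\rm swap}}\leq\sum_k\tw_k\PP{k\in\Scal(Z^k)}\leq\sum_k\tw_k\big(\PP{k\in\Scal(Z^K)}+e_k\big)\leq\alpha+\eta.
\]

For the lower bound, we may assume $\alpha':=\alpha-2\tw_N>0$, since otherwise the claim follows from $\Gamma\geq-\alpha$. For each $k$ with $\tw_k>0$, let $\ell_k$ be the density of $Z^k$ with respect to the distribution of $Z^K$. Then $\mathbb{P}\{K=k\mid Z^K=z\}=\tw_k\ell_k(z)$. The function $H(z)=\sum_k\tw_k(\ell_k(z)-1)_+$ satisfies $\EE{H(Z^K)}=\eta$.

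Given $z$, sort these indices by decreasing $\ell_k(z)$, breaking ties by index. Let $S(z)$ be the longest initial segment with weight at most $\alpha-\tw_N$. Since no weight exceeds $\tw_N$, we have $\tw(S(z))\geq\alpha'$.

Let $G$ be the piecewise linear function on $[0,1]$ that starts at zero and has slope $\ell_k(z)$ on an interval of length $\tw_k$, in the sorted order. Then $G$ is nondecreasing. Moreover, $G(x)-x$ is concave, vanishes at $0$ and $1$, and has maximum $H(z)$. As $\alpha'\leq1/2$, concavity gives $G(\alpha')-\alpha'\geq\alpha'H(z)$. Therefore
\[
\mathbb{P}\{K\in S(z)\mid Z^K=z\}=G\big(\tw(S(z))\big)\geq\alpha'(1+H(z)),
\]
and so $\PP{K\in S(Z^K)}\geq\alpha'(1+\eta)\geq\alpha+\alpha\eta-4\tw_N$.

Now consider the algorithm that, given a sequence $z$ of length $N$ with distinct features, sets $\muh(x_k)=y_k-\One{k\in S(z)}$ for each $k$, and $\muh=0$ elsewhere. At the candidate $y=Y_N$, its input is $Z^K$ and the test point is in position $K$. If $K\in S(Z^K)$, then the test residual is $1$. The points with residual $1$ have total weight at most $\tw(S(Z^K))+\tw_N\leq\alpha$, because only the test point can weigh more than the position it occupies. The weighted quantile is thus $0$, and $Y_N$ is not covered. This proves the lower bound.

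Finally, let $a,b\in[n]$ index the two smallest of $e_1,\dots,e_n$, and let $k$ be any other training index. The permutation $\sigma_k\sigma_a\sigma_b\sigma_a$ exchanges $k$ with $N$ and $a$ with $b$. The second exchange has no effect once entries $a,b$ are removed. By~\eqref{eqn:subadditive},
\[
\dtv\big(Z_{-ab},(Z^k)_{-ab}\big)\leq d(\sigma_k\sigma_a)+d(\sigma_b\sigma_a)\leq e_k+2e_a+e_b\leq4e_k.
\]
Multiplying by $\tw_k$ and summing completes the proof.

\subsection{Proof of Theorem~\ref{thm:rearrange}}

Write $P=\Law(Z)$. Say that one distribution can be \emph{moved} to another \emph{at cost} $c$ if a random permutation of $J$, which may depend on the sequence, turns a draw from the first into a draw from the second while moving at most $c$ indices in expectation. Costs add when moves are composed. By conjugation, a cost is unchanged if the same permutation of $J$ is applied to both distributions.

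\begin{lemma}\label{lem:move}
For any permutation $\pi$ of $J$, the distribution $P$ can be moved to $\pi P$ at cost $|\supp\pi|\cdot d(\pi)$.
\end{lemma}

\begin{proof}
Let $\mathcal{G}$ be the cyclic group generated by $\pi$, and let $\Lambda$ be the average of $gP$ over $g\in\mathcal{G}$. Let $\phi$ be the density of $P$ with respect to $\Lambda$, so that $\phi'(z)=\phi(\pi^{-1}z)$ is the density of $\pi P$. The two densities have the same sum along each orbit, so
\[
M(z):=\sum_{g\in\mathcal{G}}(\phi'-\phi)_+(gz)=\sum_{g\in\mathcal{G}}(\phi-\phi')_+(gz),
\]
and $M$ is constant on orbits. Given $Z=z$, do nothing with probability $\min\{1,\phi'(z)/\phi(z)\}$. Otherwise apply $g$ with probability $(\phi'-\phi)_+(gz)/M(z)$. The output has density
\[
\min\{\phi,\phi'\}(z)+\sum_{g\in\mathcal{G}}(\phi-\phi')_+(g^{-1}z)\,\frac{(\phi'-\phi)_+(z)}{M(z)}=\phi'(z),
\]
with $0/0=0$. We apply a permutation with probability $\int(\phi-\phi')_+\,\mathsf{d}\Lambda=d(\pi)$, and its support lies in $\supp\pi$.
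\end{proof}

If $\pi=\pi_1\cdots\pi_r$, we can move through $P,\ \pi_1P,\ \pi_1\pi_2P,\dots,\pi P$. Step $j$ is the image under $\pi_1\cdots\pi_{j-1}$ of a move from $P$ to $\pi_jP$. The total cost is therefore
\begin{equation}\label{eqn:word}
\sum_{j=1}^r|\supp\pi_j|\cdot d(\pi_j).
\end{equation}

Let $m=|J|$, and draw a uniformly random permutation $\pi$ of $J$, independently of $Z$. After moving $P$ to $\pi P$ and averaging over $\pi$, we have a sequence that is exchangeable on $J$. It remains to factor $\pi$ cheaply.

The cycle of $\pi$ that contains $N$ is a product of the $\sigma_k$ over its other elements $k$, each used once. Any other cycle of length $\ell\geq2$ can be written as $\sigma_{k_1}\sigma_{k_2}\cdots\sigma_{k_\ell}\sigma_{k_1}$, where $k_1,\dots,k_\ell$ are its elements and $k_1$ can be any one of them. Choose $k_1$ uniformly. The cycle containing a given $k$ has length uniform on $[m]$, so the expected number of appearances of $\sigma_k$ is at most
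\[
1+\frac1m\sum_{\ell=2}^m\frac1\ell\leq\gamma.
\]
By~\eqref{eqn:word}, the expected cost is at most $2\gamma\sum_{k\in J}d_k$.

Alternatively, group the factors into consecutive pairs. A pair $\sigma_j\sigma_k$ moves at most three indices, so by~\eqref{eqn:subadditive} it costs at most $3(e_j+e_k)$. At most one factor is left over, and it costs at most $2$. The expected cost is now at most $3\gamma\sum_{k\in J}e_k+2$. We use the cheaper of the two constructions.

\subsection{Proof of Corollary~\ref{cor:stationary}}

Since $V$ is stationary and not exchangeable, there are an integer $r$, a permutation $\pi$ of $[r]$ and a set $E$ such that $\psi(v)=\One{v\in E}-\One{\pi v\in E}$ satisfies $\delta:=\EE{\psi(V_1,\dots,V_r)}>0$.

Condition on $J$, which is an interval of some length $m$. If $m\geq r$, sum $\psi$ over the $m-r$ runs of $r$ consecutive training positions in $J$. This sum has mean $(m-r)\delta$ for $Z$, and mean zero for $Z'$. Each moved point changes it by at most $2r$. Hence $\EEst{|\supp\Pi|}{J}\geq(m-r)\delta/(2r)$, which also holds trivially if $m<r$. By~\eqref{eqn:layers} we have $\EE{1/|J|}=\tw_N$, so
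\[
\kappa\geq\frac{\delta(1-r\tw_N)}{2r}.
\]
The result now follows from~\eqref{eqn:inverse}.

\subsection{Proof of Theorem~\ref{thm:deletion}}

For a data sequence $z$ and $i\in[n]$, let $L_i(z)=\One{|y_N-\muh_{-i}(x_N)|\leq R_i}$, with the fits and residuals computed from $z$. Let $A$ be the set of sequences for which $\Ch^+$ fails to cover. If $y_N$ lies above the upper endpoint, then $y_N>\muh_{-i}(x_N)+R_i$ for a set of indices $i\in[n]$ of weight at least $1-\alpha$. The lower endpoint is analogous. Thus
\begin{equation}\label{eqn:miss}
z\in A\ \implies\ \sum_{i=1}^n\tw_i\,(1-L_i(z))\geq1-\alpha.
\end{equation}

Now fix a sequence $z$ of length $N$, and regard $\del_1z,\dots,\del_Nz$ as $N$ different data sets. For $i\neq j$, let $\muh_{-ij}$ be the fit to $z$ with entries $i$ and $j$ deleted. Set $r_{ij}=|y_i-\muh_{-ij}(x_i)|$ and $r_{ii}=0$. The key observation is that leaving $z_i$ out of the training part of $\del_jz$ produces \emph{the same ordered list} as leaving $z_j$ out of the training part of $\del_iz$. Both fits equal $\muh_{-ij}$, whether or not $\alg$ is symmetric.

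In $\del_jz$, the point $z_i$ occupies position $i_j$, where $i_j=i$ if $i<j$ and $i_j=i-1$ if $i>j$. Therefore
\begin{equation}\label{eqn:key}
L_{i_j}(\del_jz)=\One{r_{ji}\leq r_{ij}},\qquad\tw_{i_j}\leq\tw_i,
\end{equation}
where the inequality uses~\eqref{eqn:monotone}.

\paragraph{Proof of~\eqref{eqn:deletion1}.}
Let $S=\{j:\del_jz\in A\}$. By~\eqref{eqn:miss} and~\eqref{eqn:key}, each $j\in S$ satisfies $\sum_{i=1}^N\tw_i\One{r_{ji}\leq r_{ij}}\leq\alpha$. The weighted tournament argument, which \citet{barber2023} credit to Lei and Cand\`es, now gives
\[
\alpha\,\tw(S)\geq\sum_{i,j\in S}\tw_i\tw_j\One{r_{ji}\leq r_{ij}}\geq\tw(S)^2/2.
\]
So $\tw(S)\leq2\alpha$ for every $z$. It follows that $\PP{\del_KW\in A}\leq2\alpha$ for every $W$, and hence $\PP{Z\in A}\leq2\alpha+\Delta$.

For $\Ch^{\rm mm}$, let $S$ be the set of $j$ for which this interval fails on $\del_jz$. Put $t_j=\min_{i\neq j}r_{ji}$. Failure implies that $t_j$ exceeds the weighted quantile of the residuals $r_{ij}$, so by~\eqref{eqn:key},
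\[
\sum_{i\neq j}\tw_i\One{r_{ij}<t_j}\geq1-\alpha\quad\textnormal{for }j\in S.
\]
If $S$ is nonempty, choose $j\in S$ minimizing $t_j$. Every $i$ counted in this sum has $t_i\leq r_{ij}<t_j$, and so lies outside $S$. Thus $\tw(S)\leq\alpha$, and we conclude as before.

\paragraph{Proof of~\eqref{eqn:deletion2}.}
A small swap coefficient need not make $Z$ and $\del_kZ$ close, since $\del_k$ shifts many entries. However, neighboring deletions differ by a single swap:
\begin{equation}\label{eqn:neighbors}
\del_{j+1}z=\sigma_j\del_jz.
\end{equation}
We therefore run tournaments within short intervals and optimize their length, in the manner of the argument of \citet{erdos1941} for Sidon sets. Let $p=\PP{Z\in A}$, and assume $p>0$.

\begin{lemma}\label{lem:local}
For every interval $B\subseteq[n]$, possibly empty,
\[
\EEst{\sum_{i\in B}L_i(Z)}{Z\in A}\geq\max\left\{\frac{(|B|+1)\,p}{2(1+\sum_{i\in B}d_i)}-\frac12,\ \ \frac{(|B|+1)\,p}{2(1+\sum_{i\in B}e_i)}-1\right\}.
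\]
\end{lemma}

\begin{proof}
The claim is trivial if $B$ is empty. Otherwise write $B=\{s,\dots,t\}$ and $I=\{s,\dots,t+1\}$. For distinct $i,j\in I$, the position $i_j$ lies in $B$. Let $\Lambda$ be the average of $\Law(\pi Z)$ over all permutations $\pi$, and let $\phi$ be the density of $Z$ with respect to $\Lambda$. For nonempty $C\subseteq I$, define
\[
\xi_j(z)=\phi(\del_jz)\One{\del_jz\in A},\qquad M_C(z)=\max_{j\in C}\phi(\del_jz).
\]
By~\eqref{eqn:key}, at least one of $L_{i_j}(\del_jz)$ and $L_{j_i}(\del_iz)$ equals $1$. Since $\min\{\xi_i,\xi_j\}\geq\xi_i\xi_j/M_C$ (with $0/0=0$),
\[
\sum_{\substack{i,j\in C\\i\neq j}}\xi_j\,L_{i_j}(\del_jz)\geq\sum_{\substack{i,j\in C\\i<j}}\min\{\xi_i,\xi_j\}\geq\frac{\big(\sum_{j\in C}\xi_j\big)^2}{2M_C}-\frac12\sum_{j\in C}\xi_j.
\]
Integrate against the permutation-invariant measure $\Lambda$, noting that $\int\xi_j\,\mathsf{d}\Lambda=p$. Applying Cauchy--Schwarz and dividing by $p$, we obtain
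\begin{equation}\label{eqn:clique}
\sum_{\substack{i,j\in C\\i\neq j}}\EEst{L_{i_j}(Z)}{Z\in A}\geq\frac{|C|^2\,p}{2\int M_C\,\mathsf{d}\Lambda}-\frac{|C|}2.
\end{equation}

First take $C=I$. Each position in $B$ appears exactly $|I|$ times on the left. The maximum of a finite sequence is at most its first term plus the sum of its upward increments, so~\eqref{eqn:neighbors} gives $\int M_I\,\mathsf{d}\Lambda\leq1+\sum_{i\in B}d_i$. Dividing~\eqref{eqn:clique} by $|I|$ proves the first bound.

Next let $C$ be the even elements of $I$, then the odd elements, and add the two inequalities. By~\eqref{eqn:neighbors} and~\eqref{eqn:subadditive}, the upward increment from $j$ to $j+2$ has integral at most $e_j+e_{j+1}$. Hence $\int M_C\,\mathsf{d}\Lambda\leq1+\sum_{i\in B}e_i$ for both classes. A position $k\in B$ appears when $i=k<j$ or $j<i=k+1$, for a total of
\[
\Big\lfloor\frac{t+1-k}2\Big\rfloor+\Big\lfloor\frac{k+1-s}2\Big\rfloor\leq\frac{|I|}2
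\]
times. The two values of $|C|^2$ sum to at least $|I|^2/2$. Dividing by $|I|/2$ proves the second bound.
\end{proof}

Fix an integer $b\geq1$. For each $h\in[0,\tw_N)$, the set $\{i\leq n:\tw_i>h\}$ is an interval. Cut it into as few intervals of length at most $b$ as possible, and integrate over $h$. This gives coefficients $\theta_B\geq0$ with $\sum_{B\ni i}\theta_B=\tw_i$ for each $i\leq n$, and $\sum_B\theta_B\leq1/b+\tw_N$. Add mass to the empty interval so that the last inequality is an equality. Then $\sum_B\theta_B(|B|+1)=1+1/b$, and Cauchy--Schwarz gives
\[
\sum_B\frac{\theta_B(|B|+1)}{1+\sum_{i\in B}d_i}\geq\frac{(1+1/b)^2}{1+1/b+(b+1)\eps}=\frac{1+1/b}{1+b\eps}.
\]
The same holds with $e_i$ and $\eta$ in place of $d_i$ and $\eps$.

By~\eqref{eqn:miss}, $\sum_{i\leq n}\tw_iL_i\leq\alpha-\tw_N$ on $A$. Summing Lemma~\ref{lem:local} with coefficients $\theta_B$ and rearranging therefore yields
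\[
p\leq\min\{F_b(2\alpha,\eps),\ 2F_b(\alpha,\eta)\},\qquad F_b(a,x)=\frac{(a+1/b)(1+bx)}{1+1/b}.
\]

It remains to check that $\inf_bF_b(a,x)\leq s:=(\sqrt a+\sqrt x)^2$ for $a\in(0,1]$ and $x\in[0,1]$. If $x=0$, let $b\to\infty$. Otherwise put $r=\sqrt{ax}$ and $b=\lceil1/r\rceil$. The numerator of $F_b$ is $a+x+1/b+r^2b\leq s+r^2$. Since $s\geq4r$ and $b\leq2/r$, we have $r^2\leq s/b$. Hence $F_b(a,x)\leq s$, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:stationary}}

Let $h(x,v)$ be the density of $(V^\circ,V_0)$ with respect to $P\otimes\nu$, and let $\mathsf{T}$ be the left shift on sequences. Since $V_0\sim\nu$, we have $\int h(x,v)\,\mathsf{d}P(x)=1$ for $\nu$-almost every $v$. Applying the $L^1$ ergodic theorem for each such $v$, and then dominated convergence, gives
\[
a_m:=\iint\Big|\frac1m\sum_{k=1}^mh(\mathsf{T}^kx,v)-1\Big|\,\mathsf{d}P(x)\,\mathsf{d}\nu(v)\longrightarrow0.
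\]

Take $W=(V_1,\dots,V_N)$. By stationarity, $\del_kW$ is distributed as $(x_1,\dots,x_n,v)$ when $(x,v)$ has density $h(\mathsf{T}^kx,v)$ with respect to $P\otimes\nu$. By~\eqref{eqn:layers}, $\tw$ is a mixture of uniform distributions on the intervals $J$. Convexity and the shift invariance of $P$ then give
\[
\dtv\big(\del_KW,\ \Law(V_1,\dots,V_n)\otimes\nu\big)\leq\tfrac12\,\EE{a_{|J|}}.
\]
The right-hand side tends to zero, since $a_m\leq2$ and $\EE{1/|J|}=\tw_N\to0$. Finally, $Z$ is within $\beta_\tau$ of the same product distribution.

\section{Discussion}

We have identified the reach of the swap method as a black box guarantee. It is reliable for all algorithms only when the data are exchangeable up to a small fraction of misplaced points. Deleting a point and closing the gap avoids this restriction. It needs no randomization, respects the order of the training data, and tolerates dependence and drift together.

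These results have limits. The converse concerns the worst algorithm for a given distribution, and a particular algorithm may do much better. Deletion has the usual costs of the jackknife: a factor of two in $\alpha$, or the wider minmax interval. Its guarantees under dependence are not uniform over processes, and the constant $c$ in Theorem~\ref{thm:markov} can be small in high dimensions. We have not studied interval length. Finally, we do not know whether the cross term $2\sqrt{2\alpha\eps}$ in~\eqref{eqn:deletion2} can be removed.

\appendix

\section{Additional proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:markov}}

Let $P_n=\Law(V_1,\dots,V_n)$, and let $f_k$ be the density of $V_k$, which we identify with its distribution. Since $p_t\geq c$, each transition contracts total variation distances, and oscillations of functions, by a factor $1-c$. Take $W=(V_1,\dots,V_N)$. We pass from $\del_KW$ to $Z$ in three steps.

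\paragraph{Step 1: undoing the time shift.}
Write $\del_kW=(x_1,\dots,x_n,v)$ and $x_0=V_0$. For $t>k$, the entry $x_t$ is drawn from $p_{t+1}(\cdot\mid x_{t-1})$. Replacing each of these transitions by $p_t(\cdot\mid x_{t-1})$ changes the distribution by at most $(n-k)_+\lambda$. The new distribution has density
\[
h_k(x,v)=\frac{p_k(v\mid x_{k-1})\,p_{k+1}(x_k\mid v)}{p_k(x_k\mid x_{k-1})}\quad(k\leq n),\qquad h_N(x,v)=p_N(v\mid x_n),
\]
with respect to $P_n\otimes\nu$.

\paragraph{Step 2: averaging over the location.}
Fix $v$, and let $x\sim P_n$. Given $x_1,\dots,x_{k-1}$, the mean of $h_k$ is $p_k(v\mid x_{k-1})\leq1/c$. Hence $h_k$ has mean $f_k(v)\leq1/c$. As $0\leq h_k\leq c^{-3}$, its variance is at most $c^{-4}$.

For $l>k$, the mean of $h_l$ given $x_1,\dots,x_k$ has oscillation at most $c^{-1}(1-c)^{l-k-1}$. Thus $|\operatorname{Cov}(h_k,h_l)|\leq c^{-2}(1-c)^{l-k-1}$, and
\[
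\operatorname{Var}\Big(\sum_k\tw_kh_k\Big)\leq(c^{-4}+2c^{-3})\|\tw\|_2^2\leq3c^{-4}\|\tw\|_2^2.
\]
By Cauchy--Schwarz, the mixture of the distributions from Step 1 is within $c^{-2}\|\tw\|_2$ of $P_n\otimes\sum_k\tw_kf_k$.

\paragraph{Step 3: comparing marginals.}
Put $\delta_t=\dtv(V_t,V_{t+1})$. Then $\delta_t\leq(1-c)\delta_{t-1}+\lambda$ and $\delta_0\leq1$, so $\delta_t\leq(1-c)^t+\lambda/c$. Summing gives
\[
\sum_k\tw_k\,\dtv(f_k,f_{n+\tau})\leq\frac{\tw_N}{c^2}+\frac\lambda c\sum_k\tw_k(n+\tau-k).
\]
Finally, $Z$ is within $(1-c)^\tau$ of $P_n\otimes f_{n+\tau}$. Adding these errors, and using $\tw_N\leq\|\tw\|_2$, proves the theorem.

\subsection{Proof of Corollary~\ref{cor:detect}}

Since $Z'$ is a rearrangement of $Z$, we have $\bar g(Z')=\bar g(Z)$ and $|g(Z)-g(Z')|\leq|\supp\Pi|$. By Markov's inequality, $|\supp\Pi|$ exceeds $N\kappa/\delta$ with probability at most $\delta$.

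Given its multiset of values, $Z'$ is a uniformly random arrangement. Following \citet{maurey1979}, reveal its entries one at a time. The continuations of any two choices for the next entry can be matched by a transposition, so each martingale increment of $g(Z')$ has range at most $2$. The Azuma--Hoeffding inequality gives $\PP{|g(Z')-\bar g(Z')|>t}\leq2e^{-t^2/(2N)}$, and the result follows.

\subsection{Proof of Theorem~\ref{thm:definetti}}

We obtain $Q$ as a weak limit of empirical measures, a standard device in this area \citep{aldous1985}. Equip the state space with a compact metrizable topology that generates its $\sigma$-field. Let $Q_m$ be the empirical distribution of $Z_{m+1},\dots,Z_{2m}$. Along a subsequence, $(Z,Q_m)$ converges in distribution to a pair, which we may realize as $(Z,Q)$. Write $z^{i\leftarrow v}$ for $z$ with its $i$th entry replaced by $v$.

Let $F(z,\mu)\in[0,1]$ be continuous and depend on only finitely many entries of $z$. For large $m$, swapping $i$ with an index $k\in(m,2m]$ affects these entries only by replacing $Z_i$ with $Z_k$. It also changes $Q_m$ by at most $1/m$ in total variation. Averaging over $k$ and using uniform continuity,
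\[
\Big|\EE{F(Z,Q_m)}-\EE{\int F(Z^{i\leftarrow v},Q_m)\,\mathsf{d}Q_m(v)}\Big|\leq\frac1m\sum_{k=m+1}^{2m}d_{ik}+o(1).
\]
Both expectations involve continuous functions of $(Z,Q_m)$, so we can pass to the limit. Such functions $F$ determine total variation. Therefore, resampling $Z_i$ from $Q$ changes $\Law(Z,Q)$ by at most $\limsup_kd_{ik}$. This change is exactly $u_i$.

Resampling both $Z_i$ and $Z_j$ independently from $Q$ changes $\Law(Z,Q)$ by at most $u_i+u_j$. The result is invariant under swapping $i$ and $j$, so $d_{ij}\leq2(u_i+u_j)$.

Finally, construct $Z'_1,Z'_2,\dots$ in order. Generate $Z'_i$ from $(Q,Z_1,\dots,Z_i)$ and fresh randomness so that, given $(Q,Z_1,\dots,Z_{i-1})$, the pair $(Z_i,Z'_i)$ is a maximal coupling of the conditional distribution of $Z_i$ with $Q$. Then $Z'_i$ has distribution $Q$ given $(Q,Z'_1,\dots,Z'_{i-1})$, so the new sequence is conditionally i.i.d. By convexity of total variation,
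\[
\PP{Z_i\neq Z'_i}=\EE{\dtv\big(\Law(Z_i\mid Q,Z_1,\dots,Z_{i-1}),\ Q\big)}\leq u_i,
\]
which completes the proof.

\end{document}
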